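# On Minimal Copulas and Almost Sure Concepts of Countermonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual concepts of multivariate countermonotonicity only ask where a copula puts its mass. We show that a condition of this kind can characterize the minimal copulas under the concordance order if and only if the dimension is at most three: for every $d\ge4$ there are two copulas with the same null sets of which exactly one is minimal. The proof exhibits a countable union of parallel lines in $\mathbb R^4$ on which minimality depends on the tails. The distribution with density proportional to $\exp(-\|x\|^\beta)$ on these lines has a minimal copula if $\beta>1$, and a non-minimal copula if $0<\beta<1$. The same example yields that the concordance order and the supermodular order have the same minimal copulas if and only if $d\le3$. We also give a necessary and sufficient condition for minimality in every dimension, in terms of $L^1$-convergence. Finally, for $d\ge4$, some minimal copula minimizes no strictly concordance order preserving integral of a continuous function.

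## 1 Introduction

For two continuous random variables, extreme negative dependence has two equivalent descriptions:

- their copula is the least element under the concordance order;
- almost surely, one of them is a decreasing function of the other.

For $d\ge3$ there is no least copula, and the two descriptions have been extended separately.

The first leads to the *minimal copulas*, that is, the minimal elements under the concordance order. They occur in variance minimization [10] and in antithetic sampling [4]. Ahn and Fuchs [1] proved that a continuous and strictly concordance order preserving functional has no other minimizers.

The second leads to joint mixability [14], $\Sigma$-countermonotonicity [12], $K$-countermonotonicity [9, 10] and Kendall-countermonotonicity [1, 6]. These are *almost sure* concepts: for given margins, each of them depends on the copula only through its null sets.

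The two approaches are linked by the implications
$$
K\text{-countermonotonic with } |K|\ge d-1\ \Longrightarrow\ \text{minimal}\ \Longrightarrow\ \text{Kendall-countermonotonic}.
$$
The first is due to Lee, Cheung and Ahn [10]. The second is the main result of [1], where it is also shown that it cannot be reversed for $d\ge4$. This raises the question of which almost sure concept between the two is equivalent to minimality.

There are good reasons to expect one. In multi-marginal optimal transport with a continuous cost on a cube, optimality is an almost sure property [8], and it is closely tied to rearrangements of finitely many points [3]. For Bernoulli margins, a support condition yields minimality under the supermodular order [5]. Moreover, the necessary condition in [1] is obtained by merely exchanging a coordinate between two points.

In this paper, we show that such a concept exists if and only if $d\le3$ (Theorem 3.4). The same bound on the dimension decides whether minimality can be verified on compact subsets of the open unit cube. It also decides whether the concordance order and the supermodular order have the same minimal copulas; the orders themselves differ already for $d=3$, see [7, 11].

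The case $d\le 3$ is short (Proposition 3.1). The main work is the construction of a set $\Gamma\subseteq\mathbb R^4$ on which all distributions with sufficiently light tails are minimal, while those with a slowly decaying density are not (Theorem 3.2). The latter can be made less concordant, but only by moving mass on an unbounded set. We then give a criterion for minimality in arbitrary dimension (Theorem 4.1) and draw a consequence for optimization problems (Corollary 4.3).

## 2 Preliminaries

In this section, we extend the two orders from copulas to distributions and collect the results that we use.

Let $\mathbb I:=[0,1]$ and $d\ge2$. Inequalities between vectors are meant coordinatewise. The $e_i$ are the unit vectors, $\mathbf 1$ is the vector of ones, and $\|x\|$ is the maximum norm. For a finite signed measure $\sigma$, we write $\|\sigma\|$ for its total variation and put $F_\sigma(x):=\sigma[(-\infty,x]]$. The distribution function of the $(i,j)$-margin of $\sigma$ is denoted by $G^\sigma_{ij}$.

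The probability measure of a copula $C$ is denoted by $Q^C$. Two distributions, or two copulas, are *equivalent* if they have the same null sets.

### Concordance Order and Supermodular Order

A *lower orthant* is a product of intervals that are unbounded below, and an *upper orthant* is a product of intervals that are unbounded above. For distributions $\mu,\nu$ on $\mathbb R^d$ we write

- $\nu\preceq\mu$ if $\nu[O]\le\mu[O]$ for every lower and every upper orthant $O$;
- $\nu\preceq_{sm}\mu$ if $\int f\,d\nu\le\int f\,d\mu$ for every bounded Borel function $f$ that is supermodular, i.e. satisfies $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$.

By monotone convergence, it suffices to test $\preceq$ on the sets $(-\infty,x]$ and $[x,\infty)$, or on open orthants. For copulas, $\preceq$ is the concordance order.

The relation $\nu\preceq_{sm}\mu$ implies $\nu\preceq\mu$, and this implies that $\mu$ and $\nu$ have the same univariate margins. Both relations are preserved when nondecreasing maps are applied to the coordinates.

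We call $\mu$ *minimal* if $\nu\preceq\mu$ implies $\nu=\mu$, and we define *sm-minimal* in the same way with $\preceq_{sm}$. Every minimal distribution is sm-minimal. A distribution with continuous margins is minimal, or sm-minimal, if and only if its copula is.

**2.1 Lemma.** *Let $B\subseteq\mathbb Z^d$ be a finite set of vectors with coordinate sum $0$. For $b\in B$, let $\mu_b$ be a distribution on $b+(0,1)^d$. Then $\mu:=|B|^{-1}\sum_b\mu_b$ is minimal if and only if every $\mu_b$ is minimal.*

*Proof.* Necessity is clear. Suppose that every $\mu_b$ is minimal and that $\nu\preceq\mu$. Round all coordinates down to integers. Every atom $p$ of the rounded $\nu$ satisfies $b\le p\le b'$ for some $b,b'\in B$, and hence $p\in B$. Since the margins do not charge the integers, $\nu$ is concentrated on the cubes $b+(0,1)^d$.

The orthants $\{x<b+\mathbf 1\}$ and $\{x>b\}$ meet only the cube with index $b$. Hence $\nu$ gives each cube mass at most $|B|^{-1}$, and therefore exactly $|B|^{-1}$. Intersecting arbitrary orthants with these two shows that the conditional distribution of $\nu$ on this cube is below $\mu_b$. Thus $\nu=\mu$. $\square$

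### Countermonotonicity

For $K\subseteq\{1,\dots,d\}$ with $|K|\ge2$, a copula $C$ is *$K$-countermonotonic* if $\sum_{k\in K}g_k(u_k)$ is $Q^C$-almost surely constant for some continuous and strictly increasing functions $g_k$. If $|K|\ge d-1$, then $C$ is minimal; see [10] and [1, Proposition 3.2].

A copula $C$ is *Kendall-countermonotonic* if there is no $u$ such that $Q^C$ charges both $[\mathbf 0,u]$ and $[u,\mathbf 1]$. These copulas are the minimizers of Kendall's tau [6]. We use [1, Theorem 3.9] in the following form.

**2.2 Proposition.** *A distribution with continuous margins that charges both $(-\infty,x]$ and $[x,\infty)$ for some $x$ is neither minimal nor sm-minimal.*

The result is stated in [1] for $\preceq$, but its proof also covers $\preceq_{sm}$. The smaller copula is obtained there by exchanging the first coordinates of pairs of points $y\le z$, and the two new points have minimum $y$ and maximum $z$.

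## 3 Minimality and Almost Sure Countermonotonicity

In this section, we determine the dimensions in which minimality is an almost sure property. We begin with the low dimensions.

**3.1 Proposition.** *Let $d\le3$. For a copula, minimality, sm-minimality and Kendall-countermonotonicity are equivalent.*

*Proof.* By Proposition 2.2, it suffices to show that a Kendall-countermonotonic copula $C$ is minimal. For $d=2$ this is contained in [1, Theorem 3.9]. Let $d=3$, $D\preceq C$ and $\sigma:=Q^C-Q^D$. Since the univariate margins of $\sigma$ vanish, inclusion–exclusion gives
$$
\sigma[[\mathbf 0,u]]+\sigma[[u,\mathbf 1]]=G^\sigma_{12}(u_1,u_2)+G^\sigma_{13}(u_1,u_3)+G^\sigma_{23}(u_2,u_3),
$$
and all five terms are nonnegative.

Fix $u_1,u_2$. The closed sets $\{u_3: C(u)=0\}$ and $\{u_3:Q^C[[u,\mathbf 1]]=0\}$ are nonempty and cover $\mathbb I$, so they intersect. At a common point the left-hand side vanishes. Hence $G^\sigma_{12}=0$, and likewise $G^\sigma_{13}=G^\sigma_{23}=0$. The identity now yields $C=D$. $\square$

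We turn to dimension four. Identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}$, and put
$$
A_m:=\{a\in4\mathbb Z^3: a_1+a_2+a_3=4m\},\qquad v:=(1,1,1,-1).
$$
Let $\Theta$ be the set of seven points consisting of $(2,2,2)$, the permutations of $(1,1,3)$ and the permutations of $(1,3,3)$. Define
$$
H:=\{a+se_i: a\in A_0,\ i\in\{1,2,3\},\ s\in\{0,\dots,4\}\}\ \cup\ (A_{-1}+\Theta),\qquad \Gamma:=H+\mathbb Rv .
$$
The segments $[a,a+4e_i]$ form a honeycomb with vertex set $A_0\cup A_1$, and $A_{-1}+\Theta$ places seven points in each of its hexagons. The set $\Gamma$ is a countable union of parallel lines. We denote the length measure on $\Gamma$ by $\mathcal L$.

For a distribution $\mu$ on $\mathbb R^4$ and $d\ge4$, let $\mu^{(d)}$ be its image in $\mathbb R^d$ under $x\mapsto(x_1,x_2,x_3,x_4,\dots,x_4)$.

**3.2 Theorem.** *There is a constant $\eta>0$ such that the following holds for every distribution $\mu$ with $\mu[\Gamma]=1$ and every $d\ge4$.*

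1. *If*
$$\liminf_{R\to\infty}\frac{\log\mu[\|x\|>R]}{R\log R}=-\infty,$$
*in particular if $\mu$ has bounded support, then $\mu^{(d)}$ is minimal.*
2. *If $\mu\ge c\,e^{-\eta\|x\|}\mathcal L$ for some $c>0$, then $\mu^{(d)}$ is not minimal.*
3. *If $\int\|x\|\,d\mu<\infty$, then $\mu^{(d)}$ is sm-minimal.*

The proof is given in the appendix.

**3.3 Example.** The length of $\Gamma\cap[-R,R]^4$ is $O(R^3)$. Hence, for $\beta>0$, there is a distribution $P_\beta$ proportional to $\exp(-\|x\|^\beta)\,\mathcal L$. These distributions are all equivalent. Their marginal distribution functions are continuous and strictly increasing, because no coordinate of $v$ vanishes. By Theorem 3.2, the copula of $P_\beta^{(d)}$ is

- minimal if $\beta>1$;
- sm-minimal but not minimal if $\beta<1$.

The theorem does not decide the case $\beta=1$. $\square$

We can now state our main result.

**3.4 Theorem.** *The following are equivalent:*

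1. *$d\le3$.*
2. *Every copula that is equivalent to a minimal copula is minimal.*
3. *A copula $C$ is minimal whenever the conditional distribution $Q^C[\,\cdot\mid S]$ is minimal for every compact set $S\subseteq(0,1)^d$ with $Q^C[S]>0$.*
4. *Every sm-minimal copula is minimal.*

*Proof.* Let $d\le3$. Then (2) and (4) follow from Proposition 3.1. If $C$ is not minimal, then $Q^C$ charges both $[\mathbf 0,u]$ and $[u,\mathbf 1]$ for some $u$. So does $Q^C[\,\cdot\mid S]$ for a sufficiently large compact set $S\subseteq(0,1)^d$, and Proposition 2.2 gives (3).

Now let $d\ge4$, and let $C$ be the copula of $P_{1/2}^{(d)}$. By Example 3.3, it violates (4). Each $Q^C[\,\cdot\mid S]$ is obtained, by increasing homeomorphisms of the coordinates, from some $\mu^{(d)}$ such that $\mu$ has bounded support in $\Gamma$. By Theorem 3.2 (1), $C$ therefore violates (3) as well.

To disprove (2), we have to equalize the margins of $P_{1/2}^{(d)}$ and $P_2^{(d)}$. Apply a fixed increasing homeomorphism $\mathbb R\to(0,1)$ to all coordinates of both, and call the results $P$ and $P'$. They are equivalent, $P'$ is minimal, and $P$ is not. Denote their margins by $m_i$ and $m_i'$.

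For a continuous distribution $m$ on $(0,1)$, let $N_i(m)$ be the following distribution on $(0,1)^d$. The $i$-th coordinate has law $m$ and is independent of the others, and the others are distributed as $(1-V,V,\dots,V)$ with $V$ uniform. The copula of $N_i(m)$ is $K$-countermonotonic with $|K|=d-1$, so $N_i(m)$ is minimal.

Put $b_i:=e_{i+1}-e_{i+2}$, with indices modulo $d$, and define
$$
\mu:=\frac1{d+1}\Big(P+\sum_{i=1}^d\delta_{b_i}*N_i(m_i')\Big),\qquad
\mu':=\frac1{d+1}\Big(P'+\sum_{i=1}^d\delta_{b_i}*N_i(m_i)\Big).
$$
By Lemma 2.1, $\mu'$ is minimal and $\mu$ is not. The two distributions are equivalent. Since the $i$-th coordinate of $b_i$ is $0$, the $i$-th margin of each consists of $(m_i+m_i')/(d+1)$ and the same uniform pieces. Thus $\mu$ and $\mu'$ have the same continuous margins, and their copulas are equivalent. $\square$

Consequently, for $d\ge4$, no condition on the support of $Q^C$, or on the sets on which $Q^C$ is concentrated, is both necessary and sufficient for minimality.

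**3.5 Remark.** The failure of (2) requires an unbounded density. Indeed, suppose that $C'$ is minimal and that $Q^C\le k\,Q^{C'}$ for a constant $k$. If $D\preceq C$, then $C'+(D-C)/k$ is a copula below $C'$, and hence $D=C$.

## 4 Minimality and Order Preserving Functionals

By Theorem 3.4, a criterion for minimality in arbitrary dimension has to take the size of the masses into account. In this section we give such a criterion. It is a separation argument in the spirit of Arrow, Barankin and Blackwell [2].

Put $s(u):=\prod_iu_i+\prod_i(1-u_i)$. For a distribution $\mu$ on $\mathbb I^d$, Fubini's theorem gives
$$
\int s\,d\mu=\int_{\mathbb I^d}\big(\mu[[\mathbf 0,u]]+\mu[[u,\mathbf 1]]\big)\,du .
$$
This functional is strictly increasing with respect to $\preceq$. On copulas it is, up to normalization, Spearman's rho.

Let $\mathcal O$ be the set of all finite sums $c_0+\sum_kc_k1_{O_k}$, where $c_0\in\mathbb R$, $c_k\ge0$, and each $O_k$ is an open lower or upper orthant.

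**4.1 Theorem.** *A copula $C$ is minimal if and only if there are $f_n\in\mathcal O$ such that $s+f_n\ge0$ on $\mathbb I^d$ and $s+f_n\to0$ in $L^1(Q^C)$.*

*Proof.* If such $f_n$ exist and $\nu\preceq Q^C$, then
$$
\int s\,d\nu\ \ge\ -\int f_n\,d\nu\ \ge\ -\int f_n\,dQ^C\ \longrightarrow\ \int s\,dQ^C,
$$
and hence $\nu=Q^C$.

Conversely, let $C$ be minimal. For a distribution $\nu$ on $\mathbb I^d$ and $f\in\mathcal O$, put $\Phi(\nu,f):=\int(s+f)\,d(\nu-Q^C)$. In $\nu$, this function is affine and lower semicontinuous on a weakly compact convex set. In $f$, it is affine and continuous, for the supremum norm, on a convex set. Sion's minimax theorem [13] therefore gives
$$\sup_f\min_\nu\Phi(\nu,f)=\min_\nu\sup_f\Phi(\nu,f).$$
The inner supremum on the right is infinite unless $\nu\preceq Q^C$, that is, unless $\nu=Q^C$. Both sides thus equal $0$. Hence there are $f_n\in\mathcal O$ with $\int(s+f_n)\,dQ^C-\min(s+f_n)\to0$, and it remains to subtract $\min(s+f_n)$ from $f_n$. $\square$

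**4.2 Corollary.** *Theorem 4.1 remains true with $Q^C$-almost sure convergence in place of $L^1$-convergence if and only if $d\le3$.*

*Proof.* The modified condition is necessary in every dimension, as one sees by passing to a subsequence. It depends only on the null sets of $Q^C$, so by Theorem 3.4 it is not sufficient for $d\ge4$.

Let $d\le3$ and suppose that the modified condition holds. Let $\mu$ have a $Q^C$-density proportional to $1/(1+\sup_n(s+f_n))$. Then $\mu$ is equivalent to $Q^C$, and $s+f_n\to0$ in $L^1(\mu)$ by dominated convergence. The first part of the preceding proof shows that $\mu$ is minimal. By Proposition 2.2, $C$ is Kendall-countermonotonic, and by Proposition 3.1 it is minimal. $\square$

Minimizers of strictly concordance order preserving functionals are minimal copulas [1, Theorem 4.5]. For $d\ge4$, integrals of continuous functions do not produce all of them.

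**4.3 Corollary.** *For $d\ge4$, there is a minimal copula that minimizes no strictly concordance order preserving functional of the form $C\mapsto\int f\,dQ^C$ with $f$ continuous on $\mathbb I^d$.*

*Proof.* Take equivalent copulas $C$ and $C'$ of which only $C'$ is minimal. By the duality theorem of Kellerer [8], there are integrable Borel functions $\varphi_i$ with $\sum_i\varphi_i(u_i)\le f(u)$ such that a copula minimizes the functional if and only if equality holds almost surely. If $C'$ were a minimizer, then $C$ would be one as well, and so $C$ would be minimal. $\square$

## A Appendix

Here we prove Theorem 3.2. The idea is to regard $\Gamma$ as a stack of *layers* $H+tv$.

The orthant inequalities bound a change of mass in one layer by the changes in the layers with smaller fourth coordinate. The bound loses only a polynomial factor, and iterating it proves minimality for light tails (Lemmas A.2 and A.3).

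On the other hand, the whole stack carries a periodic signed measure that satisfies the orthant inequalities with room to spare. This room allows us to multiply by a slowly decaying weight (Lemmas A.5 and A.6).

### The Order Structure of $\Gamma$

The segments $[a,a+4e_i]$ with $a\in A_0$ are called *long edges*. For $c\in A_{-1}$, the six points $c+\theta$ with $\theta\in\Theta\setminus\{(2,2,2)\}$ are the vertices of a hexagon. Its sides $[c+\theta,c+\theta+2e_i]$ are called *short edges*. This hexagon together with its *centre* $c+(2,2,2)$ is called an *island*; it lies in $c+(0,4)^3$.

Let $\widehat H$ be the union of all long edges and all islands, and put $\widehat\Gamma:=\widehat H+\mathbb Rv$. The function
$$L(x):=x_1+x_2+x_3+3x_4$$
satisfies $L(v)=0$, and $0\le L\le4$ on $\widehat\Gamma$.

**A.1 Lemma.** *Any two distinct comparable points of $\widehat\Gamma$ lie in the same layer $\widehat H+tv$, and on a common edge of it. In particular, they differ in only one coordinate.*

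*Proof.* Every point of a long edge lies between some $a\in A_0$ and some $w\in A_1$, and $a\le w$ forces $w=a+4e_i$ for some $i$. A point of $c+(0,4)^3$ with $c\in A_{-1}$ is not above a point of $A_0$, not below a point of $A_1$, and not comparable with a point of another such cube.

Within an island, the centre is comparable with no other point. Every other point lies between a lower and an upper vertex of the hexagon, and two such vertices are comparable only if they are the ends of a short edge. This proves the assertion within one layer.

Finally, let $y,y'\in\widehat H$ and $y+tv\le y'+t'v$. Then $t\ge t'$ and $y+(t-t')\mathbf 1\le y'$. As $y$ and $y'$ differ in at most one coordinate, we get $t=t'$. $\square$

Suppose that $\mu[\Gamma]=1$ and $\nu\preceq\mu$. The rounding map
$$r_n(x):=\big(\lfloor nx_1\rfloor,\lfloor nx_2\rfloor,\lfloor nx_3\rfloor,\lceil nx_4\rceil\big)/n$$
sends $y+tv\in\Gamma$ to $y+(\lfloor nt\rfloor/n)v\in\Gamma$. The images of $\nu$ and $\mu$ satisfy $\nu_n\preceq\mu_n$, so every atom of $\nu_n$ lies between two atoms of $\mu_n$. By Lemma A.1,
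$$
\sigma_n:=\mu_n-\nu_n\quad\text{is concentrated on}\quad\widehat\Gamma\cap n^{-1}\mathbb Z^4. \tag{1}
$$
To prove $\nu=\mu$, it suffices to show that $\sigma_n=0$ for every $n$.

### Minimality

In the next two lemmas, $n$ is fixed, and the implied constants depend only on $n$.

**A.2 Lemma.** *Let $R\ge1$ and $\delta\ge0$. Let $\omega$ be a signed measure on $\widehat H\cap n^{-1}\mathbb Z^3\cap[-R,R]^3$ such that*

- *(a) $\omega[\mathbb R^3]\le\delta$;*
- *(b) $\omega[O]\ge-\delta$ for every lower orthant $O\subseteq\mathbb R^3$;*
- *(c) $\omega[[y,\infty)]\ge-\delta$ for every $y\in\widehat H$.*

*Then $\|\omega\|=O(R^7\delta)$.*

*Proof.* By Lemma A.1, (b) and (c), every proper initial segment and every proper final segment of an edge has mass at least $-\delta$. This includes single vertices and edges with one end removed.

*Step 1: three partitions.* For $\{i,j,l\}=\{1,2,3\}$ and $a\in A_0$, put
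$$
T_l(a):=\widehat H\cap\{y_i<a_i+4,\ y_j<a_j+4,\ y_l\le a_l\},\qquad U_l(a):=\{a+te_l:0<t\le4\}.
$$
The set $T_l(a)$ consists of $a$, the open long edges at $a$ in the directions $i$ and $j$, and the island in $a-4e_l+(0,4)^3$. Hence, for fixed $l$, the sets $T_l(a)$ and $U_l(a)$ with $a\in A_0$ partition $\widehat H$. Only $O(R^2)$ of them meet $[-R,R]^3$, and each has mass at least $-\delta$. By (a), each has mass $O(R^2\delta)$ in absolute value.

*Step 2: long edges.* Let $z(c)$ be the mass of the island in $c+(0,4)^3$, and put $k(a):=\sum_{m=1}^3\omega\{a+4e_m\}-\omega\{a\}$. Then
$$
\omega\{a+4e_l\}+z(a-4e_l)-k(a)=\omega[T_l(a)]-\omega[U_i(a)]-\omega[U_j(a)]=O(R^2\delta).
$$
In the variables $t=(t_1,t_2,t_3)$, form the Laurent polynomials
$$
X:=\sum_{w\in A_1}\omega\{w\}\,t^{w/4},\qquad Y:=\sum_{a\in A_0}k(a)\,t^{a/4},\qquad Z:=\sum_{c\in A_{-1}}z(c)\,t^{c/4}.
$$
For $l=1,2,3$, all coefficients of $X-t_lY+t_l^2Z$ are $O(R^2\delta)$. This is a Vandermonde system. By Cramer's rule, the same bound holds for the coefficients of $\Delta X$, $\Delta Y$ and $\Delta Z$, where $\Delta:=(t_1-t_2)(t_1-t_3)(t_2-t_3)$.

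If a Laurent polynomial $P$ has exponents of size $O(R)$, then each of its coefficients is a telescoping sum of $O(R)$ coefficients of $(t_i-t_j)P$. Applying this three times shows that all coefficients of $X,Y,Z$ are $O(R^5\delta)$. Thus every vertex in $A_0\cup A_1$ and every island has mass $O(R^5\delta)$. By Step 1, so does every open long edge.

*Step 3: islands.* The orthant $\{y_i<c_i+3,\ y_j<c_j+3,\ y_l\le c_l+3\}$ meets $\widehat H$ in the centre of an island, one lower vertex of its hexagon, and the two open short edges at that vertex. The rest of the island is a path with five vertices. Given any of these vertices, the path splits into that vertex and four edges with one end removed.

The six pieces have masses at least $-\delta$, and their total mass is $O(R^5\delta)$. So each of them has mass $O(R^5\delta)$. By varying $l$ and the chosen vertex, we obtain this bound for all vertices and open edges of the hexagon, and hence for the centre.

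*Step 4: atoms.* Every closed edge now has mass $O(R^5\delta)$. Splitting it into an initial and a final segment shows that every initial segment has mass $O(R^5\delta)$. Taking differences gives the same bound for every atom. There are $O(R^2)$ atoms. $\square$

**A.3 Lemma.** *Under the assumption of Theorem 3.2 (1), $\mu$ is minimal.*

*Proof.* Let $\nu\preceq\mu$, let $\sigma_n$ be as in (1), and put $p(R):=\mu[\|x\|>R]$. Since $\nu$ has the same margins as $\mu$, the total variation of $\sigma_n$ outside $[-R-1,R+1]^4$ is at most $5p(R)$.

Split the restriction of $\sigma_n$ to this cube into its $m=O(R)$ layers, ordered by increasing fourth coordinate. Translating them along $v$ gives signed measures $\omega_1,\dots,\omega_m$ on $\widehat H\cap n^{-1}\mathbb Z^3\cap[-2R-2,2R+2]^3$. Put
$$\delta_k:=5p(R)+\sum_{j<k}\|\omega_j\|.$$
Suppose that $\omega_k$ comes from the layer $\widehat H+tv$. Then it satisfies the conditions of Lemma A.2 with $\delta=\delta_k$:

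- (a) holds because the fourth margin of $\sigma_n$ vanishes.
- (b) holds because $\sigma_n$ is nonnegative on $(O+t\mathbf 1)\times(-\infty,-t]$.
- (c) holds because $\sigma_n$ is nonnegative on $[y+tv,\infty)$, and by Lemma A.1 this orthant meets no other layer.

Hence $\delta_{k+1}\le(1+O(R^7))\,\delta_k$, and therefore
$$\|\sigma_n\|\le\delta_{m+1}\le5p(R)\,e^{O(R\log R)}.$$
The right-hand side tends to $0$ along a sequence $R\to\infty$. Thus $\sigma_n=0$. $\square$

**A.4 Lemma.** *Under the assumption of Theorem 3.2 (3), $\mu$ is sm-minimal.*

*Proof.* Let $\nu\preceq_{sm}\mu$, and let $\sigma_n$ be as in (1). In the lattice $n^{-1}\mathbb Z^4$, let $U$ be the set of points that are below no point of $\widehat\Gamma$, and let $V$ be the set of points that are above no point of $\widehat\Gamma$. Then $U$ is an upper set and $V$ is a lower set. Put $g(t):=4^{nt}$ for $t\le8$, and continue $g$ along its tangent for $t>8$. Define
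$$f:=1_U\,g(L)+1_V\,g(-L).$$

Consider an elementary square of the lattice, with bottom $a$, top $b=a+(e_i+e_j)/n$ and side corners $a',a''$. We examine the difference $h(a)+h(b)-h(a')-h(a'')$ for $h:=1_Ug(L)$.

- If $b\notin U$, it vanishes.
- If $a\in U$, it is nonnegative by convexity, and it is positive when $L(b)\le8$.
- If $a\notin U$ and $b\in U$, then $L(a)\le4$ and $L(b)\le8$. So $h(b)\ge4\max\{h(a'),h(a'')\}$, and the difference is positive.

The term $1_Vg(-L)$ behaves in the same way, with top and bottom interchanged. Thus $f$ is supermodular on the lattice. By Lemma A.1, every square has $b\in U$ or $a\in V$. On a square with a corner in $\widehat\Gamma$ we have $-4\le L\le8$, so the difference for $f$ is positive there.

It follows that, for each lattice point $p\in\widehat\Gamma$, both functions $f\pm\varepsilon1_{\{p\}}$ are supermodular for small $\varepsilon>0$. They grow at most linearly. Truncating the coordinates and using dominated convergence, we obtain $\int(f\pm\varepsilon1_{\{p\}})\,d\sigma_n\ge0$. Since $f=0$ on $\widehat\Gamma$, this gives $\sigma_n\{p\}=0$. $\square$

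### Non-minimality

The set $\Gamma\cap\mathbb Z^4=H+\mathbb Zv$ is invariant under the lattice
$$
\Lambda:=A_0+\mathbb Zv=\{\lambda\in\mathbb Z^4: L(\lambda)=0,\ \lambda_i+\lambda_4\in4\mathbb Z\text{ for }i=1,2,3\}.
$$
Let $c_0:=(0,0,-4)$. With $i,j$ ranging over $\{1,2,3\}$, define
$$
\begin{aligned}
\gamma_\theta&:=6\,\delta_{c_0+\theta}+\sum_{(i,j):\,i\ne j}\big(\delta_{c_0+4e_i}-3\,\delta_{c_0+4e_i+\theta_je_j}+\delta_{c_0+4e_i+4e_j}\big),\qquad \gamma^0:=\sum_{\theta\in\Theta}\gamma_\theta,\\
\gamma^1&:=\sum_i\big(\delta_{4e_i}-\delta_{2e_i}+\delta_{2v}-\delta_{2v+2e_i}\big).
\end{aligned}
$$
For $x\in\mathbb Z^4$ and $q\in\{0,1\}$, put
$$F^q(x):=\sum_{\lambda\in\Lambda}F_{\gamma^q}(x-\lambda).$$
This sum has finitely many nonzero terms, and its value is an integer.

**A.5 Lemma.** *The measures $\gamma^0,\gamma^1$ have the following properties, and so do their images under $x\mapsto4e_1-x$.*

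1. *Both are concentrated on $\Gamma\cap\mathbb Z^4\cap[-8,8]^4$, and their univariate margins vanish.*
2. *$G^{\gamma^q}_{i4}\ge0$ for $q=0,1$ and $i=1,2,3$.*
3. *For $1\le i<j\le3$ and every $o\in\mathbb Z$, the sum of $G^{\gamma^0}_{ij}(z_i,z_j)$ over all integer pairs with $z_j-z_i\equiv o\pmod4$ is at least $2$.*
4. *$F^0\ge0$. If $F^0(x)=0$ and $(-\infty,x]$ meets $\Gamma\cap\mathbb Z^4$, then $F^1(x)\ge1$.*

*Proof.* Property (1) is read off from the definitions. The measure $\gamma^0$ lies in a single layer, so $G^{\gamma^0}_{i4}=0$. The function $G^{\gamma^1}_{i4}$ is the indicator of $[2,4)\times[-2,0)$. This proves (2).

For (3), take $c_0$ as the origin. The function $G^{\gamma_\theta}_{ij}(r_i,r_j)$ vanishes outside $[0,4)^2$. Inside this square, it equals $2$ if both or neither of the inequalities $r_i\ge\theta_i$ and $r_j\ge\theta_j$ hold, and it equals $-1$ otherwise. As $\theta$ runs through $\Theta$, the pair $(\theta_i,\theta_j)$ takes each of the values $(1,1),(2,2),(3,3)$ once and each of the values $(1,3),(3,1)$ twice. The values of $G^{\gamma^0}_{ij}$ on $\{0,1,2,3\}^2$ are therefore
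$$
\begin{pmatrix}14&5&2&-7\\5&2&-1&2\\2&-1&2&5\\-7&2&5&14\end{pmatrix}.
$$
The sums along the four cyclic diagonals are $32,2,8,2$. This proves (3).

For (4), we sum over the translates by $\Lambda$. Each layer $H+kv$ with $k\in\mathbb Z$ receives from $\gamma_\theta$ a copy of $6h_\theta$ and from $\gamma^1$ a copy of $\pi$, where
$$
h_\theta:=\sum_{a\in A_0\cup A_1}\delta_a-\sum_{a\in A_0}\sum_i\delta_{a+\theta_ie_i}+\sum_{c\in A_{-1}}\delta_{c+\theta},\qquad
\pi:=3\sum_{a\in A_0\cup A_1}\delta_a-2\sum_{a\in A_0}\sum_i\delta_{a+2e_i}.
$$
Each set $(-\infty,y]\subseteq\mathbb R^3$ contains only finitely many of these atoms.

Write $y\in\mathbb Z^3$ as $y=a+r$ with $r\in\{0,1,2,3\}^3$ and $a\in A_\ell$. The number of points of $A_{\ell-m}$ below $y$ is $N(m):=\binom{m+2}2$ for $m\ge0$, and $N(m):=0$ for $m<0$. If exactly $b$ of the inequalities $r_i\ge\theta_i$ hold, then
$$F_{h_\theta}(y)=N(\ell)+N(\ell-1)-bN(\ell)-(3-b)N(\ell-1)+N(\ell+b-2).$$
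This vanishes for $b=1,2$ and is a second difference of $N$ for $b=0,3$. Hence
$$
F_{h_\theta}(y)=1\{r_i<\theta_i\text{ for all }i,\ \ell\ge0\}+1\{r_i\ge\theta_i\text{ for all }i,\ \ell\ge-1\}. \tag{2}
$$
In the same way, with $\kappa(y):=\#\{i:r_i\ge2\}$,
$$
F_\pi(y)=(3-2\kappa(y))\max\{\ell+1,0\}. \tag{3}
$$
Put $y_k:=(x_1,x_2,x_3)-k\mathbf 1$. Then
$$
F^0(x)=6\sum_{k\ge-x_4}\sum_{\theta\in\Theta}F_{h_\theta}(y_k)\ge0,\qquad F^1(x)=\sum_{k\ge-x_4}F_\pi(y_k).
$$

Assume that $F^0(x)=0$. We claim that $\kappa(y_k)\le1$ whenever $k\ge-x_4$ and $\ell(y_k)\ge0$. Otherwise we may assume, by the symmetry of $\Theta$, that the remainder of $y_k$ satisfies $r_1,r_2\ge2$ and $r_3=\min_ir_i$. There are two cases.

- If $r_3\ge1$, then $y_{k+r_3}$ has the same $\ell$, and its remainder is at most $(2,2,0)$. So (2) is positive at $y_{k+r_3}$ for $\theta=(3,3,1)$.
- If $r_3=0$, then $y_{k+1}$ has $\ell\ge-1$, and its remainder is at least $(1,1,3)$. So (2) is positive at $y_{k+1}$ for $\theta=(1,1,3)$.

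Both cases contradict $F^0(x)=0$, which proves the claim. By (3), all terms of $F^1(x)$ are nonnegative.

If $(-\infty,x]$ meets $\Gamma\cap\mathbb Z^4$, then some $y_k$ with $k\ge-x_4$ is above a point of $H$. If we had $\ell(y_k)<0$, this point would be of the form $c+\theta$ with $y_k\in c+[0,4)^3$, and (2) would be positive at $y_k$. Thus $\ell(y_k)\ge0$ and $F_\pi(y_k)\ge1$. This proves (4).

Finally, the reflection $x\mapsto4e_1-x$ preserves $\Gamma$ and $\pi$, and it sends $h_\theta$ to $h_{4\cdot\mathbf 1-\theta}$. Since $4\cdot\mathbf 1-\Theta=\Theta$, it leaves $F^0$ and $F^1$ unchanged. The original supports lie in $[-4,4]^4$, so (1) and (4) persist. As the univariate margins vanish, $G_{ij}(z_i,z_j)$ is also the mass of $\{x_i>z_i,\ x_j>z_j\}$. The reflection therefore merely composes each $G_{ij}$ on $\mathbb Z^2$ with a point reflection, and (2) and (3) persist as well. $\square$

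**A.6 Lemma.** *There are $\eta>0$ and a nonzero signed measure $\sigma$ on $\Gamma\cap\mathbb Z^4$ such that $\sigma\{p\}=O(e^{-\eta\|p\|})$, the total mass of $\sigma$ is $0$, and $\sigma$ is nonnegative on every lower and every upper orthant.*

*Proof.* For $\varepsilon,\eta\in(0,1/2)$, put
$$
\gamma:=\gamma^0+\varepsilon\gamma^1,\qquad \sigma:=\sum_{\lambda\in\Lambda}e^{-\eta\|\lambda\|}\,\delta_\lambda*\gamma .
$$
Then $\sigma$ has total mass $0$ and the required decay. It gives mass $6$ to $c_0+(2,2,2)$, so it is nonzero.

We show that $F_\sigma\ge0$ if first $\varepsilon$ and then $\eta$ is chosen small enough. The argument uses only properties (1)–(4) of Lemma A.5. Since the weight is even in $\lambda$, it applies equally to the image of $\sigma$ under $x\mapsto4e_1-x$, and this takes care of the upper orthants.

It suffices to consider $x\in\mathbb Z^4$. Let $E:=\{z\in x-\Lambda:z\ge-8\cdot\mathbf 1\}$. Then
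$$
F_\sigma(x)=\sum_{z\in E}e^{-\eta\|x-z\|}F_\gamma(z). \tag{4}
$$
Fix a bound $M$ for $|F_{\gamma^0}|+|F_{\gamma^1}|$. Below, "bounded" means bounded independently of $x$, $\varepsilon$ and $\eta$.

*Claim.* For all sufficiently small $\varepsilon$ and all $x$, there are disjoint subsets of $E$ of bounded diameter, called *blocks*, with two properties: the sum of $F_\gamma$ over each block is at least $\varepsilon$, and $F_\gamma\ge0$ on the rest of $E$.

*Case 1: $L(x)$ is large.* A coordinate $z_i\ge8$ imposes no restriction in $F_\gamma(z)$. Hence, if at most one of $z_1,z_2,z_3$ is less than $8$, then $F_\gamma(z)\ge0$ by Lemma A.5 (1) and (2).

Put $t^*:=\lfloor(L(x)-24)/3\rfloor$. For $\{i,j,l\}=\{1,2,3\}$, call $z\in E$ *regular of type $\{i,j\}$* if
$$z_i<8,\qquad z_j<8,\qquad 8\le z_4\le t^*.$$
Since $L(z)=L(x)$, such a point has $z_l\ge8$. Its type is thus unique, and $F_\gamma(z)=G^\gamma_{ij}(z_i,z_j)$.

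For each value of $z_4$ in this range, there are $16$ regular points of type $\{i,j\}$. Over four consecutive values of $z_4$, the pair $(z_i,z_j)$ runs exactly once through the integer points of $[-8,8)^2$ with $z_j-z_i\equiv x_j-x_i\pmod4$. By Lemma A.5 (3), the sum of $F_\gamma$ over these $64$ points is at least $2-64M\varepsilon$, which is at least $1$ for small $\varepsilon$.

Call $z\in E$ *exceptional* if it is not regular but at least two of $z_1,z_2,z_3$ are less than $8$. For such a point,
$$-8\le z_4<8\qquad\text{or}\qquad t^*<z_4\le(L(x)+24)/3.$$
Three coordinates of a point of $E$ determine the fourth. Hence the number of exceptional points is at most an absolute constant $N_0$. Moreover, if $t^*\ge8$, each of them lies within bounded distance of a regular point with $z_4\in\{8,t^*\}$.

Choose an integer $m$ with $\lfloor m/4\rfloor\ge(48+N_0)M+1$. Case 1 is the case $t^*\ge m+7$. Divide $\{8,\dots,t^*\}$ into intervals whose lengths lie between $m$ and $2m$. For each interval and each type, let the corresponding regular points form a block. Add each exceptional point to one block within bounded distance of it. The blocks have bounded diameter, and the sum of $F_\gamma$ over each of them is at least
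$$\lfloor m/4\rfloor-48M-N_0M\ge1.$$

*Case 2: $t^*<m+7$.* Now $L(x)$ is bounded above, so $E$ has bounded diameter and $|F^1(x)|$ is bounded. If $(-\infty,x]$ does not meet $\Gamma\cap\mathbb Z^4$, then $F_\gamma$ vanishes on $E$, and no block is needed. Otherwise we take $E$ as the only block. Its sum is $F^0(x)+\varepsilon F^1(x)$. If $F^0(x)\ge1$, this is at least $1/2$ for small $\varepsilon$. If $F^0(x)=0$, it is at least $\varepsilon$ by Lemma A.5 (4). This proves the claim.

Let $N_1$ bound both the diameter and the cardinality of all blocks. A block containing the point $z_0$ contributes to (4) at least
$$
e^{-\eta\|x-z_0\|}\big(\varepsilon-N_1M(e^{\eta N_1}-1)\big).
$$
This is nonnegative for all sufficiently small $\eta$, independently of $x$. Hence $F_\sigma\ge0$. $\square$

### Proof of Theorem 3.2

Let first $d=4$. Assertions (1) and (3) are Lemmas A.3 and A.4.

For (2), take $\eta$ and $\sigma$ from Lemma A.6. Let $\tilde\sigma$ be the convolution of $\sigma$ with the uniform distribution on $\{tv:0\le t<1\}$. The translates of this segment by the points of $\Gamma\cap\mathbb Z^4$ partition $\Gamma$. Hence $\tilde\sigma\ne0$, and $\tilde\sigma$ has an $\mathcal L$-density of size $O(e^{-\eta\|x\|})$. It has total mass $0$ and is nonnegative on all lower and upper orthants. For small $c'>0$, the measure $\nu:=\mu-c'\tilde\sigma$ is therefore a distribution with $\nu\preceq\mu$ and $\nu\ne\mu$.

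Now let $d>4$. Assertion (2) follows because $\nu\preceq\mu$ implies $\nu^{(d)}\preceq\mu^{(d)}$.

For (1) and (3), let $\nu$ be below $\mu^{(d)}$ in the respective order. Round as before, treating the coordinates $5,\dots,d$ like the fourth. Every atom of the rounded $\nu$ lies between two atoms of the rounded $\mu^{(d)}$. By Lemma A.1, these two atoms have the same fourth coordinate, so the atom between them satisfies $x_4=\dots=x_d$. Letting $n\to\infty$ shows that $\nu$ is concentrated on $\{x_4=\dots=x_d\}$. By the case $d=4$, the margin of $\nu$ on the first four coordinates is $\mu$. Hence $\nu=\mu^{(d)}$. $\square$
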